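# Waiting for Trade When Frictions Are Not Small

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how large intertemporal frictions can be before a seller should stop waiting for the most optimistic buyer. In the common-value market of Preusser (2025), such waiting lets a seller with commitment power maximize and extract the expected surplus, provided that the market breaks down at a sufficiently small rate. Under the same assumptions, this proviso is replaced by an explicit bound. If buyers also have a second most favorable signal, as they do under monotone likelihood ratios, the bound is exact: above it, waiting is inefficient and no pricing strategy earns the maximal surplus. With strictly monotone likelihood ratios, efficient trade is characterized at every positive breakdown rate, and it gives each signal its own deadline. With two states, the commitment problem is solved at every positive breakdown rate, and no equilibrium attains its value. The main tool is a change of variables that makes the choice of deadlines a concave problem.

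## 1 Introduction

This paper studies how selective a seller should be when nobody knows whether trade is desirable. The seller has one good and meets a stream of buyers, each with a private signal about a hidden state. Selling only to very optimistic buyers protects against trades that destroy surplus. It also takes time, and meanwhile the market may break down.

Preusser (2025) introduces this model and resolves the trade-off when breakdowns are rare. His Theorem 1 shows that, for all sufficiently small breakdown rates, a seller with commitment power waits for a buyer with the most favorable signal until an exit date. Doing so maximizes the expected surplus and leaves all of it to the seller. His Theorem 2 shows that, at the same rates, no equilibrium delivers this profit. The admissible rates depend on a constant obtained by a compactness argument. The results therefore do not say how much friction the conclusion tolerates, or what happens once it fails.

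Theorem 1 below answers the first question. Under Preusser's assumptions, it gives two explicit numbers $0<\lambda_-\le\lambda_+\le\infty$. At breakdown rates up to $\lambda_-$, waiting is efficient and the seller earns the maximal surplus. At rates above $\lambda_+$, both statements are false. The two numbers coincide if there is a second most favorable signal, which covers monotone likelihood ratios, binary signals, and binary states. In these cases the theorem identifies the exact range of Preusser's conclusion. Some additional condition is needed for this: under his assumptions alone, the rates at which waiting is efficient need not form an interval (Proposition 2).

Theorem 1 also shows that the seller keeps waiting at rates somewhat above $\lambda_-$. Thus, when the threshold is exact and finite, the first distortion to appear is that the seller serves too few buyers.

The remaining results concern all positive breakdown rates. With strictly monotone likelihood ratios, Proposition 1 shows that efficient trade gives each signal a deadline, with later deadlines for better signals, and it determines these deadlines. With two states, Theorem 2 solves the commitment problem, and Theorem 3 shows that no equilibrium attains the commitment profit. With more than two states and large breakdown rates, the commitment profit is not computed here.

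The main difficulty is that the expected surplus need not be concave in the trading rule. Accepting more buyers today changes what the absence of a sale reveals tomorrow. The key step is to describe each deadline by the probability of reaching it in the state where the surplus is zero. In these coordinates, the probability of trade is concave in every state with positive surplus and convex in every state with negative surplus. The expected surplus is then concave, so first-order conditions are sufficient.

**Related literature.** The closest paper is Preusser (2025). The model, the exit dates, the price that implements waiting, and the deviation of staying too long in the market are all his. So is the use of the zero-surplus state as a reference point, which goes back to Karlin and Rubin (1956) and Lehmann (1988). Preusser notes that Lehmann's order does not apply with breakdowns, and he treats these as a perturbation. The concavity argument here replaces that perturbation.

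In work on decentralized markets, Lauermann and Wolinsky (2016) ask what prices reveal when trade is known to be efficient. Akkar (2025) allows for inefficient trade, with two states and a fixed number of buyers. His regulator wants a buyer to trade only if trade would be desirable after everyone else has declined. The first-order conditions below have the same pivotal logic, which is familiar from voting (Feddersen and Pesendorfer 1998; McLennan 1998). What is added here is their sufficiency when acceptance rules vary over time.

Bose, Orosel, Ottaviani, and Vesterlund (2006, 2008) study a monopolist who sells repeatedly to privately informed buyers in a two-state model. As in their work, the price in Theorem 2 selects a marginal signal as a function of the current belief. That the seller may as well disclose this belief is an instance of the linkage principle (Milgrom and Weber 1982; Ottaviani and Prat 2001).

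## 2 Model

The model and the three assumptions are those of Preusser (2025), with an unbounded horizon. For a measure $\pi$ and a function $h$ of the state, write $\pi(h)=\int h\,d\pi$.

**States and payoffs.** The state $\omega$ has a prior $\mu$ on $\Omega=[\underline\omega,\bar\omega]$, whose support contains both endpoints. The good is worth $v_B(\omega)$ to every buyer and $v_S(\omega)$ to the seller. Both functions are continuous, and $v_B$ is strictly increasing. The surplus is $v=v_B-v_S$.

**Assumption 1.** There is $\omega_0\in(\underline\omega,\bar\omega)$ such that $v<0$ below $\omega_0$ and $v>0$ above $\omega_0$.

A superscript $0$ denotes evaluation at $\omega_0$.

**Information.** The seller privately observes a type $y\in Y=[\underline y,\bar y]$ with a continuous density $g(y|\omega)>0$. Let $\mu_y(d\omega)=g(y|\omega)\mu(d\omega)$ be the unnormalized belief of type $y$. Each buyer privately observes a signal $x$ from a finite set $X$, where $|X|\ge2$. Its probability $f_x(\omega)>0$ is continuous in $\omega$. Given the state, the type and all signals are independent.

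**Assumption 2.** The density $g$ is strictly log-supermodular. There is a most favorable signal $\bar x$, meaning that $f_{\bar x}/f_x$ is strictly increasing for every $x\ne\bar x$.

Write $\bar f=f_{\bar x}$. This function is strictly increasing, since $1/\bar f=\sum_x f_x/\bar f$.

**Assumption 3.** $\mu_{\bar y}(v\bar f)>0$.

These assumptions are in force in all results.

**Trade and breakdowns.** Buyers arrive unobserved at Poisson rate $1$. Each sees only their own signal and the current offer, which consists of a price and a message, and then buys or leaves. The game ends with a sale or with a breakdown. Breakdowns arrive independently at rate $\lambda>0$. (Preusser's results cover $\lambda=0$.)

**Strategies.** At date $t$, type $y$ chooses whether to make an offer, $\beta(t,y)\in\{0,1\}$, a price $p(t,y)\in[\min v_B,\max v_B]$, and a message $m(t,y)$. The message space contains $\mathbb R_+\times Y$. A buyer accepts with probability $\alpha(x,p,m)$. All these functions are measurable.

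A *plan* is a collection $\gamma=(\gamma_x)_{x\in X}$ of measurable functions from $\mathbb R_+$ to $[0,1]$. Plans that agree almost everywhere are identified. A strategy profile gives type $y$ the plan $\gamma_x(t,y)=\beta(t,y)\,\alpha(x,p(t,y),m(t,y))$. As functions of the state, a plan's trading rate, cumulative trading rate, and probability of never trading are
$$
q_t=\sum_x\gamma_x(t)f_x,\qquad A_t=\int_0^t q_r\,dr,\qquad N=\int_0^\infty\lambda e^{-\lambda t-A_t}\,dt .
$$

**Expected utilities.** Let $\pi_{t,y}=e^{-\lambda t-A_t}\mu_y$, computed from the plan of type $y$. The buyers' and the seller's utilities are
$$
V_B=\int_Y\!\int_0^\infty\sum_x\gamma_x\,\pi_{t,y}\big((v_B-p)f_x\big)\,dt\,dy,\qquad
V_S=\int_Y\!\int_0^\infty\sum_x\gamma_x\,\pi_{t,y}\big((p-v_S)f_x\big)\,dt\,dy .
$$
The expected surplus is $V=V_B+V_S=\int_Y U(\gamma(\cdot,y),y)\,dy$, where
$$
U(\gamma,y)=\mu_y\big(v(1-N)\big). \tag{1}
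$$
Let $V^*$ be the supremum of $V$ over all strategy profiles.

**Solution concept.** Buyers *best reply* if $\alpha$ maximizes $V_B$ when the measures $\pi_{t,y}$ are held fixed. The *commitment profit* $\Pi$ is the supremum of $V_S$ over profiles in which buyers best reply. Such a profile is an *equilibrium* if, in addition, the seller's strategy maximizes $V_S$ given $\alpha$.

**Benchmark: Waiting.** Define
$$
\bar s(y)=\min\{t\ge0:\mu_y(v\bar f e^{-\bar f t})\le0\}.
$$
The function $\bar s$ is finite and continuous, and $\bar s(\bar y)>0$ (Preusser 2025, Lemma 3). The *waiting plan* of type $y$ accepts signal $\bar x$ until $\bar s(y)$ and accepts nothing else. Its probability of never trading is
$$
\bar N_{\lambda,y}=\frac{\lambda+\bar f\,e^{-(\lambda+\bar f)\bar s(y)}}{\lambda+\bar f}. \tag{2}
$$
Let $\bar V$ be the expected surplus when all types wait.

At every breakdown rate, the seller can earn $\bar V$ by Preusser's construction. All types send the same message and, until they exit, post the one price at which a buyer with signal $\bar x$ is indifferent. By Assumption 2, all other buyers decline. Since best replies give $V_B\ge0$,
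$$
\bar V\le\Pi\le V^* .
$$
Preusser's Lemma 1 and Theorem 1 state that these three numbers are equal when $\lambda$ is sufficiently small.

## 3 The seller's problem with commitment power

This section first finds the plans that maximize the expected surplus. It then asks how much of this surplus the seller can collect.

### 3.1 Maximizing the expected surplus

For a type $y$ and a plan, define
$$
w_x(t)=\mu_y\big(vf_xe^{-A_t}\big),\qquad \phi_x(t)=\int_t^\infty\lambda e^{-\lambda r}w_x(r)\,dr. \tag{3}
$$
The number $\phi_x(t)$ is the marginal value of accepting signal $x$ at date $t$. It counts the surplus only when this buyer is pivotal, that is, when nobody else would buy before the breakdown. Under the waiting plan, $\phi_x(0)=\mu_y(vf_x\bar N_{\lambda,y})$. This suggests two critical rates:
$$
\begin{aligned}
\lambda_-&=\sup\Big\{\lambda>0:\ \mu_y\Big(\bar N_{\lambda,y}\max_{x\ne\bar x}\frac{vf_x}{f_x^0}\Big)\le0\ \text{ for all }y\Big\},\\
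\lambda_+&=\sup\Big\{\lambda>0:\ \max_{x\ne\bar x}\ \mu_y\Big(\bar N_{\lambda,y}\frac{vf_x}{f_x^0}\Big)\le0\ \text{ for all }y\Big\}.
\end{aligned}\tag{4}
$$
They differ only in whether the maximum is taken inside or outside the integral.

**Lemma 1.** *The critical rates satisfy $0<\lambda_-\le\lambda_+\le\infty$. If $\lambda\le\lambda_-$, then $\bar V=V^*$. If $\lambda>\lambda_+$, then $\bar V<V^*$. Moreover, $\lambda_+=\infty$ if and only if $\mu_{\bar y}(vf_x)\le0$ for all $x\ne\bar x$.*

Call $x'\ne\bar x$ a *second most favorable signal* if $f_{x'}/f_x$ is weakly increasing for all $x\neq\bar x$. Such a signal attains both maxima in (4). Hence $\lambda_-=\lambda_+$, and the common value is denoted $\hat\lambda$.

A second most favorable signal exists if signals are binary or have monotone likelihood ratios. It can also be assumed to exist if $\mu$ is supported on two states. In that case, replacing each $f_x$ by its affine interpolation changes no payoff and makes all likelihood ratios monotone.

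When all signals are ordered, the efficient plan can be found at every breakdown rate. A *deadline plan* has $\gamma_x(t)=\mathbf 1_{t<s_x}$ for some deadlines $s_x\in[0,\infty]$.

**Proposition 1.** *Let $X=\{1,\dots,n\}$, let each $f_{k+1}/f_k$ be strictly increasing, and let $\lambda>0$. For each type $y$, there is exactly one deadline plan $s(y)$ with $0=s_1\le s_2\le\dots\le s_n<\infty$ such that, for $k=2,\dots,n$,*
$$
\phi_k(s_k)\le0,\quad\text{with equality if }s_k>0. \tag{5}
$$
*The maximal expected surplus is*
$$
V^*=\int_Y\max\Big\{U(s(y),y),\ \frac{\mu_y(v)}{1+\lambda}\Big\}\,dy .
$$
*The second term is the surplus from accepting every signal forever. Whenever the two terms differ, the plan behind the larger one is the unique efficient plan of type $y$.*

Thus, unless it is efficient to sell to whoever comes first, the set of accepted signals shrinks over time and the seller eventually exits.

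**The proof idea.** Suppose signals are ordered. A better signal is accepted whenever a worse one is, so the absence of a sale is bad news. A signal that has been dropped is therefore never taken up again. This reduces the problem to the choice of deadlines.

Next, let $u_k$ be the probability, in state $\omega_0$, that the game lasts until $s_k$. With a single accepted signal, the probability of never trading in state $\omega$ is an increasing affine function of $u_1^\kappa$, where $\kappa=(\lambda+\bar f(\omega))/(\lambda+\bar f^0)$. It is convex in $u_1$ if $v(\omega)>0$ and concave if $v(\omega)<0$. So (1) is concave in $u_1$. Lemma 3 in the appendix shows by induction that this remains true with any number of deadlines.

If the signals other than $\bar x$ are not ordered, replace them by one fictitious signal. In each state, it has whichever of their likelihood ratios is best for the surplus. The resulting problem is ordered, its value is weakly higher, and waiting yields the same surplus as before. Its first-order condition defines $\lambda_-$.

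### 3.2 The commitment profit

**Theorem 1.**

1. *At every $\lambda>0$, the equality $\Pi=V^*$ holds if and only if $\bar V=V^*$.*
2. *If $\lambda\le\lambda_-$, then $\bar V=\Pi=V^*$. If $\lambda>\lambda_+$, then $\bar V\le\Pi<V^*$.*
3. *There is $\varepsilon>0$ such that $\Pi=\bar V$ for all $\lambda<\lambda_-+\varepsilon$. At these rates, almost every type follows the waiting plan in every solution of the commitment problem.*

*In particular, if there is a second most favorable signal, then the seller can earn the maximal expected surplus if and only if $\lambda\le\hat\lambda$.*

Any offer that attracts a signal other than $\bar x$ leaves a rent to buyers with signal $\bar x$. No use of messages can remove this rent, which explains part 1. Just above $\lambda_-$, a brief sale to other signals adds little surplus per unit of time, while the rent per unit of time is bounded away from zero. This explains part 3.

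**Example 1.** The threshold need not be small. Take two states with surpluses $-1$ and $1$, and a binary signal that matches the state with probability $2/3$. Let the highest type put odds of $3$ to $1$ on the high state, so that $\bar s(\bar y)=3\ln6$. Every lower type that enters has a belief that the highest type reaches while waiting. By (A.6) in the appendix, only the highest type then matters in (4). Hence $\hat\lambda$ solves
$$
3\cdot\frac{3\lambda+2\cdot6^{-(3\lambda+2)}}{3\lambda+2}=2\cdot\frac{3\lambda+6^{-(3\lambda+1)}}{3\lambda+1},
$$
which gives $\hat\lambda\approx0.36$. Waiting is efficient even if only three buyers are expected before the breakdown.

### 3.3 Two states and arbitrary breakdown rates

Suppose $\mu$ is supported on two states $L<H$. Superscripts $L$ and $H$ denote the values of functions and the masses of measures at these states. Signals with equal likelihood ratios can be merged without affecting trading rates or incentives. So let $X=\{1,\dots,n\}$, with $f_k^H/f_k^L$ strictly increasing in $k$.

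Put $F_k=\sum_{j\ge k}f_j$, $F_{n+1}=0$, and $\Delta_k=F_k^H-F_k^L$. Then $\Delta_1=\Delta_{n+1}=0$, and all other $\Delta_k$ are positive. Using *cutoff* $k$ means selling to the signals $k,\dots,n$. While cutoff $k$ is used and no sale occurs, the odds $z$ of state $H$ follow $\dot z=-\Delta_kz$. They start at $\zeta(y)=\mu_y^H/\mu_y^L$.

If buyers know $z$, the highest price that implements cutoff $k\le n$ is
$$
p_k(z)=\frac{f_k^Lv_B^L+zf_k^Hv_B^H}{f_k^L+zf_k^H}.
$$
It is strictly increasing in $k$ and in $z$. The flow profit, per unit of mass on state $L$, is
$$
r_k(z)=F_k^Lv^L+zF_k^Hv^H-I_k(z),\qquad
I_k(z)=(v_B^H-v_B^L)\,\frac{z\,(F_k^Hf_k^L-F_k^Lf_k^H)}{f_k^L+zf_k^H}.
$$
The rent $I_k$ is positive and strictly concave for $k<n$, and $I_n=0$. Set $r_{n+1}=0$. The waiting plan exits at the odds $\underline z=-v^L\bar f^L/(v^H\bar f^H)$, and $\zeta(\bar y)>\underline z$ by Assumption 3.

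For $a\ge\underline z$, let $J_a$ be the solution on $[a,\infty)$ of
$$
zJ_a'(z)=\max_{2\le k\le n}\frac{r_k(z)-(\lambda+F_k^L)J_a(z)}{\Delta_k},\qquad
J_a(a)=\frac{\max\{0,r_1(a)\}}{1+\lambda}. \tag{6}
$$
The solution exists and is unique because the right side is Lipschitz in $J_a(z)$. Define $J(z)=\max_{a\in[\underline z,z]}J_a(z)$ for $z\ge\underline z$, and $J(z)=0$ for $z<\underline z$. Finally, for $z\geq\underline z$, let $\bar N(z)$ be the expression (2) with $\bar s(y)$ replaced by $\ln(z/\underline z)/\Delta_n$.

**Theorem 2.** *Let there be two states, and let $\lambda>0$.*

1. *The commitment profit is $\Pi=\int_Y\mu_y^L\,J(\zeta(y))\,dy$. It is attained as follows. Types with $\zeta(y)\le\underline z$ stay out. Every other type discloses $(t,y)$ and picks $a$ to maximize $J_a(\zeta(y))$. While $z>a$, it posts $p_k(z)$ for a cutoff $k$ that attains the maximum in (6). Once $z=a$, it posts $p_1(a)$ forever if $r_1(a)>0$, and exits otherwise.*
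2. *The equality $\Pi=\bar V$ holds if and only if, for all $k<n$ and all $z\in[\underline z,\zeta(\bar y)]$,*
$$
(F_k^L-\bar f^L)\,v^L\bar N^L(z)+z\,(F_k^H-\bar f^H)\,v^H\bar N^H(z)\le I_k(z). \tag{7}
$$
*If this condition holds at some breakdown rate, it holds at all smaller positive rates.*

The left side of (7) is the marginal surplus from also serving the signals $k,\dots,n-1$. A planner compares it with zero, whereas the seller compares it with the rent.

**Remark 1.** The proof uses that beliefs are one-dimensional. With more states, it does not rule out that the seller lowers rents by pooling dates and types. Choosing such pools resembles the disclosure problem of Rayo and Segal (2010), and it is left open.

## 4 Equilibria

The results of the previous section extend the range in which commitment is valuable.

**Theorem 3.** *Suppose that $0<\lambda<\lambda_-+\varepsilon$, with $\varepsilon$ as in Theorem 1, or that there are two states and $\lambda>0$ is arbitrary. Then no equilibrium gives the seller the commitment profit $\Pi$.*

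In the first case, Theorem 1 pins down who trades and when, and Preusser's deviation applies. The price reflects the average date of sale, so some types would like to keep posting it past their exit date.

In the second case, the commitment solution may use several cutoffs. A cutoff below $n$ must then come with a price that tracks the seller's belief. Without commitment, however, the seller always charges the highest price that implements a given cutoff. Only the cutoffs $n$ and $1$ survive, and some types gain by postponing the end of the phase with cutoff $n$.

The theorem makes no claim about the existence of equilibria at large breakdown rates.

## Appendix A. Proofs: commitment

### A.1 First-order conditions

In this subsection and the next, fix $y$ and write $U(\gamma)$ for $U(\gamma,y)$. The definitions of plans and of $U$, $w_k$, and $\phi_k$ make sense for any finite family of positive continuous functions $f_k$, whether or not they sum to one.

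**Lemma 2.** *For any such family, $U$ has a maximizer. At every maximizer, $\gamma_k=1$ almost everywhere on $\{\phi_k>0\}$, and $\gamma_k=0$ almost everywhere on $\{\phi_k<0\}$. On deadline plans with finite deadlines, $U$ is continuously differentiable, with $\partial U/\partial s_k=\phi_k(s_k)$.*

*Proof.* Identify a plan with the functions $\Gamma_k(t)=\int_0^t\gamma_k$. These range over the nondecreasing $1$-Lipschitz functions that vanish at $0$, a compact set under locally uniform convergence. By dominated convergence, $U$ is jointly continuous in $(\Gamma,\lambda,y)$ for $\lambda>0$. So a maximizer exists.

By Fubini's theorem, the derivative of $U$ at $\gamma$ towards another plan $\tilde\gamma$ is
$$
\sum_k\int_0^\infty\lambda e^{-\lambda t}(\tilde\Gamma_k-\Gamma_k)\,w_k\,dt=\sum_k\int_0^\infty(\tilde\gamma_k-\gamma_k)\,\phi_k\,dt .
$$
Taking $\tilde\gamma_k=\mathbf 1_{\phi_k>0}$ gives the second claim. For the third, put $\Gamma_k(t)=\min\{t,s_k\}$ and differentiate under the integral. ∎

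### A.2 A concavity lemma

Consider positive continuous functions $f_1,\dots,f_n$ with $n\ge1$ and $f_n=\bar f$. Let $F_k=\sum_{j\ge k}f_j$ and $F_{n+1}=0$. Call the family *ordered* if, at every $\omega\ne\omega_0$,
$$
\frac{vf_1}{f_1^0}<\dots<\frac{vf_n}{f_n^0}\qquad\text{and}\qquad v\,(F_1-F_1^0)\ge0. \tag{A.1}
$$
Call it *strictly ordered* if the last inequality is strict as well.

The ratio $vF_k/F_k^0$ is a weighted average of the ratios $vf_j/f_j^0$ with $j\ge k$, so it increases strictly in $k$. With $\delta_k=1-F_k^0/F_k$, an ordered family therefore satisfies
$$
0\le v\delta_1<\dots<v\delta_n\qquad\text{at every }\omega\ne\omega_0. \tag{A.2}
$$
Also $v\delta_n>0$ there, even if $n=1$, because $\bar f$ is strictly increasing.

**Lemma 3.** *Let the family be ordered.*

*(a) Every maximizer of $U$ is a deadline plan with $s_1\le\dots\le s_n$.*

*(b) Deadlines $0\le s_1\le\dots\le s_n<\infty$ maximize $U$ among all plans if and only if (5) holds for $k=1,\dots,n$.*

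*(c) If the family is strictly ordered, the maximizer is unique and its deadlines are finite.*

*Proof.*

**Step 1.** *Part (a) holds.*

Fix a maximizer. By (A.1), both $w_k(t)/f_k^0$ and $\phi_k(t)/f_k^0$ increase strictly in $k$. By Lemma 2, for almost every $t$, if $\gamma_k(t)>0$ then $\gamma_j(t)=1$ for all $j>k$. Thus $q_t$ is a convex combination of two consecutive functions among $F_1,\dots,F_{n+1}$, and $v(q_t-q_t^0)\ge0$ by (A.2). It follows that, almost everywhere,
$$
\frac{d}{dt}\Big(e^{A_t^0}w_k(t)\Big)=-\mu_y\Big(v\,(q_t-q_t^0)\,f_k\,e^{A_t^0-A_t}\Big)\le0. \tag{A.3}
$$
Let $t_k=\inf\{t:w_k(t)\le0\}$. Then $\phi_k$ decreases strictly before $t_k$, and $w_k\le0$ after $t_k$. There are three cases.

- If $t_k=\infty$, then $\phi_k>0$ everywhere, so $\gamma_k=1$.
- If $w_k$ is negative somewhere, it stays negative by (A.3). Then $\phi_k<0$ on $[t_k,\infty)$. Hence $\phi_k$ is positive before some date $s_k\ge0$ and negative after it.
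- Otherwise $w_k=\phi_k=0$ on $[t_k,\infty)$, and $\phi_k>0$ before $t_k$. After $t_k$, we have $\phi_j>0$ for $j>k$ and $\phi_j<0$ for $j<k$, so $q_t=\gamma_kF_k+(1-\gamma_k)F_{k+1}$. Moreover, the derivative in (A.3) vanishes there. By (A.2), this forces $\gamma_k=1$ after $t_k$ if $k<n$, and $\gamma_k=0$ after $t_k$ if $k=n$.

In each case $\gamma_k$ is the indicator of an initial interval. The deadlines are ordered because $\gamma_k>0$ implies $\gamma_{k+1}=1$.

**Step 2.** *After a change of variables, $U$ is concave on finite ordered deadlines. It is strictly concave if the family is strictly ordered.*

Put $s_0=0$, $u_0=1$, and
$$
u_k=u_{k-1}\,e^{-(\lambda+F_k^0)(s_k-s_{k-1})}.
$$
This is a smooth bijection, with a smooth inverse, from the finite ordered deadlines onto the convex set $\{1\ge u_1\ge\dots\ge u_n>0\}$. By (1), it suffices to show that $vN$ is convex in $u$ at each $\omega\ne\omega_0$, and strictly convex for a strictly ordered family. Fix such a state, and let
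$$
b_k=\frac{\lambda}{\lambda+F_k},\qquad \kappa_k=\frac{\lambda+F_k}{\lambda+F_k^0}.
$$
Note that $b_1<\dots<b_n<1$.

Let $N_k$ be the probability of never trading, given that the game lasts until $s_{k-1}$. Then $N_1=N$, $N_{n+1}=1$, and
$$
N_k-b_k=\Big(\frac{u_k}{u_{k-1}}\Big)^{\kappa_k}(N_{k+1}-b_k). \tag{A.4}
$$
By backward induction, $N_k\in(b_k,1]$.

Define $h_k(\nu)=(\nu-b_k)^{1/\kappa_k}$ on $(b_k,1]$ for $k\geq1$, and $h_0(\nu)=\nu$. For $k=0,\dots,n$, let $B_k=u_kh_k(N_{k+1})$. Then $B_n$ is linear in $u$, and $B_0=N$. Equation (A.4) says that $B_k=u_{k-1}h_k(N_k)$. Therefore, for $k=1,\dots,n$,
$$
B_{k-1}=u_{k-1}\,\chi_k\Big(\frac{B_k}{u_{k-1}}\Big),\qquad\text{where }\chi_k=h_{k-1}\circ h_k^{-1}. \tag{A.5}
$$
The function $\chi_k$ is strictly increasing on its domain $(0,h_k(1)]$.

To find its curvature, use the index $a_k=-h_k''/h_k'$ of Pratt (1964). Since $\chi_k'(h_k(\nu))=h_{k-1}'(\nu)/h_k'(\nu)$, the second derivative of $\chi_k$ has the sign of $a_k-a_{k-1}$. We have $a_0=0$ and, for $k\ge1$,
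$$
a_k(\nu)=\frac{1-1/\kappa_k}{\nu-b_k}=\frac{\delta_k}{\nu-\lambda(1-\nu)/F_k}.
$$
For $\nu\in(b_k,1]$, the last denominator is positive. If $k\ge2$, it is at most the corresponding denominator for $k-1$. By (A.2), $va_k>va_{k-1}$ for $k\ge2$. Likewise $va_1\ge va_0$, strictly so for a strictly ordered family. Thus all $\chi_k$ are convex if $v>0$, and all are concave if $v<0$.

Suppose $v>0$. The perspective function $(B,u)\mapsto u\chi_k(B/u)$ is convex on the convex cone $\{0<B\le uh_k(1)\}$, and it is strictly increasing in $B$. By (A.5), convexity of $B_k$ implies convexity of $B_{k-1}$. Starting from $B_n$, we conclude that $N=B_0$ is convex.

Now let the family be strictly ordered, and suppose the convexity inequality for $B_{k-1}$ is an equality at the midpoint of $u$ and $u'$. Since $\chi_k$ is strictly increasing, the same is true for $B_k$. Since $\chi_k$ is strictly convex, $B_k/u_{k-1}$ takes the same value at $u$ and $u'$, and so does $N_k$. Equality for $B_0$ therefore forces all $N_k$ to agree at the two points. Then (A.4) gives $u=u'$.

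If $v<0$, the same argument applies with concavity in place of convexity.

**Step 3.** *Parts (b) and (c) hold.*

Condition (5) is necessary by Lemma 2. Conversely, let $s$ satisfy (5), and let $s'$ be other finite ordered deadlines. The segment from $u(s)$ to $u(s')$ corresponds to a smooth curve of deadlines that starts at $s$. The $k$-th coordinate of its initial velocity is nonnegative whenever $s_k=0$. By (5) and Lemma 2, the initial derivative of $U$ along the segment is nonpositive. Step 2 gives $U(s')\le U(s)$. This inequality extends to infinite deadlines by continuity, and then to all plans by (a) and the existence of a maximizer.

For (c), suppose a maximizer has an infinite deadline, and let $k$ be the lowest signal with one. Then $q_t=F_k$ for large $t$, and $v(F_k-F_k^0)>0$ away from $\omega_0$. So $e^{A_t^0-A_t}$ decreases to zero above $\omega_0$ and increases to infinity below $\omega_0$. Hence $w_k$ and $\phi_k$ are eventually negative, contradicting Lemma 2. All deadlines are thus finite, and uniqueness follows from strict concavity. ∎

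The family consisting of $\bar f$ alone is strictly ordered. Under the waiting plan, $\phi_{\bar x}(\bar s)=e^{-\lambda\bar s}\mu_y(v\bar fe^{-\bar f\bar s})$, so (5) holds for $\bar x$ by the definition of $\bar s$. Consequently, *waiting is the unique best plan among those that accept only $\bar x$.*

### A.3 Proof of Lemma 1

For $x\ne\bar x$, let $\ell_x=f_x/f_x^0$. Let $\hat\ell$ equal $\max_{x\ne\bar x}\ell_x$ on $[\omega_0,\bar\omega]$ and $\min_{x\ne\bar x}\ell_x$ on $[\underline\omega,\omega_0]$. Then $\hat\ell$ is positive and continuous, and $v\hat\ell=\max_{x\ne\bar x}v\ell_x$. By Assumption 2, $v\hat\ell<v\bar f/\bar f^0$ away from $\omega_0$.

**Step 1.** *The conditions in (4) are single-crossing in $\lambda$.*

Let $\ell$ be $\hat\ell$ or one of the $\ell_x$. Put $W(t)=\mu_y\big(v\ell e^{-\bar f\min\{t,\bar s(y)\}}\big)$, so that
$$
\Phi(\lambda,y):=\mu_y(v\ell\bar N_{\lambda,y})=\int_0^\infty\lambda e^{-\lambda t}W(t)\,dt .
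$$
The function $e^{\bar f^0t}W(t)$ decreases strictly on $[0,\bar s]$. Moreover, $W(\bar s)<\mu_y(v\bar fe^{-\bar f\bar s})/\bar f^0\le0$. So there is $t_0\in[0,\bar s]$ such that $W>0$ before $t_0$ and $W<0$ after $t_0$.

It follows that $\int_0^\infty e^{-\lambda(t-t_0)}W(t)\,dt$ increases in $\lambda$. Hence, if $\Phi(\cdot,y)$ is nonpositive at some rate, it is nonpositive at all smaller rates. The sign pattern of $W$ also gives
$$
\Phi(\lambda,y)\le0\quad\Longrightarrow\quad\int_t^\infty\lambda e^{-\lambda r}W(r)\,dr\le0\ \text{ for all }t\ge0. \tag{A.6}
$$

By (2), $\Phi$ extends continuously to $[0,\infty)\times Y$, with $\Phi(0,y)=W(\bar s)<0$. Since $Y$ is compact, $\lambda_->0$. By continuity and single crossing, the condition defining $\lambda_-$ holds at every $\lambda\le\lambda_-$. It implies the condition defining $\lambda_+$, so $\lambda_-\le\lambda_+$.

As $\lambda\to\infty$, $\bar N_{\lambda,y}\to1$. So $\lambda_+<\infty$ if $\mu_{\bar y}(vf_x)>0$ for some $x\ne\bar x$. Suppose instead that there is no such $x$. By Assumption 2, $v(\omega)g(y|\omega)/g(y|\omega_0)$ is nondecreasing in $y$. Hence $\mu_y(vf_x)\le0$ for all $y$ and all $x\neq\bar x$. Then $t_0=0$ for each $\ell_x$, and $\lambda_+=\infty$.

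**Step 2.** *If $\lambda\le\lambda_-$, then $\bar V=V^*$.*

Define the *envelope family* by $\hat f_1=(1-\bar f^0)\hat\ell$ and $\hat f_2=\bar f$, and let $\hat U$ be its objective. We have $\hat f_1^0+\hat f_2^0=1$ and
$$
v\,(\hat f_1+\hat f_2-1)=\sum_{x\ne\bar x}f_x^0\,(v\hat\ell-v\ell_x)\ge0 .
$$
So the envelope family is ordered.

Given an original plan $\gamma$, define
$$
\hat\gamma_1=\sum_{x\ne\bar x}\frac{f_x^0}{1-\bar f^0}\,\gamma_x,\qquad\hat\gamma_2=\gamma_{\bar x}. \tag{A.7}
$$
The trading rates satisfy $v\hat q_t\ge vq_t$ in every state. Hence $v\hat N\le vN$, and $U(\gamma,y)\le\hat U(\hat\gamma,y)$. Equality holds for the waiting plan, which corresponds to the deadlines $(0,\bar s(y))$.

At these deadlines, (5) holds for $k=2$ by the definition of $\bar s$. It holds for $k=1$ because $\phi_1(0)=(1-\bar f^0)\mu_y(v\hat\ell\bar N_{\lambda,y})\le0$. By Lemma 3(b), waiting maximizes $\hat U$. It therefore maximizes $U$.

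**Step 3.** *If $\lambda>\lambda_+$, then $\bar V<V^*$.*

For some $y$ and some $x\ne\bar x$, the waiting plan has $\phi_x(0)>0$. By Lemma 2, giving $x$ a small positive deadline strictly raises the surplus of type $y$. By continuity, the same deadline raises the surplus of all nearby types. Any measurable assignment of plans to types is induced by a strategy profile, since the message can be $(t,y)$. Hence $V^*>\bar V$. ∎

### A.4 Proof of Proposition 1

The family $f_1,\dots,f_n$ is ordered, with $F_1=1$. By (A.2), the family $f_2,\dots,f_n$ is strictly ordered. Lemma 3 shows that $s(y)$ exists, is unique, and is the unique best plan among those that never accept signal $1$. By the maximum theorem, it is continuous in $y$.

By Lemma 3(a), any maximizer for the full family has ordered deadlines $s_1\le\dots\le s_n$. If $s_1=\infty$, its surplus is $\mu_y(v)/(1+\lambda)$. Otherwise its surplus is
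$$
\big(1-e^{-(1+\lambda)s_1}\big)\frac{\mu_y(v)}{1+\lambda}+e^{-(1+\lambda)s_1}\,U\big((0,s_2-s_1,\dots,s_n-s_1),y\big),
$$
because the trading rate before $s_1$ equals $1$ in every state. This is at most the larger of the two terms in the proposition. If the terms differ, equality requires the plan to be the one behind the larger term. Choosing the better plan for each type is measurable in $y$, which gives the formula for $V^*$. ∎

### A.5 A lower bound on information rents

Fix a strategy profile, and write $o=(p,m)$ for an offer. Let $\rho$ be the image of the finite measure $\beta(t,y)e^{-(1+\lambda)t}\,dt\,dy$ under the map from $(t,y)$ to the offer. Let $\underline g=\min g>0$.

Consider the image of $\beta(t,y)\,\pi_{t,y}(d\omega)\,dt\,dy$ on pairs $(o,\omega)$. It is finite and absolutely continuous with respect to $\rho\otimes\mu$. Since $A_t\le t$, it is at least $\underline g\,\rho\otimes\mu$. So it can be written as $\pi_o(d\omega)\rho(do)$, where $\pi_o$ is finite and $\pi_o\ge\underline g\mu$.

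The buyers' objective is $\int\sum_x\alpha(x,o)\,\pi_o((v_B-p)f_x)\,\rho(do)$. A best reply maximizes each summand at $\rho$-almost every offer.

**Lemma 4.** *There is $c>0$, independent of $\lambda$, such that every profile in which buyers best reply satisfies*
$$
V_B\ge c\int_Y\!\int_0^\infty e^{-(1+\lambda)t}\max_{x\ne\bar x}\gamma_x(t,y)\,dt\,dy .
$$

*Proof.* For $x\ne\bar x$, let
$$
K_x(\omega,\omega')=\big(v_B(\omega)-v_B(\omega')\big)\big(\bar f(\omega)f_x(\omega')-\bar f(\omega')f_x(\omega)\big).
$$
This function is continuous, nonnegative, and positive when $\omega\ne\omega'$. Since $\mu$ is not a point mass,
$$
c=\tfrac12\,\underline g\,\min_{x\ne\bar x}\min_{\omega\in\Omega}\int K_x(\omega,\omega')\,\mu(d\omega')>0 .
$$
At almost every offer with $\alpha(x,o)>0$ for some $x\ne\bar x$, we have $p\le\pi_o(v_Bf_x)/\pi_o(f_x)$. Therefore
$$
\pi_o\big((v_B-p)\bar f\big)\ge\frac{\pi_o(v_B\bar f)\,\pi_o(f_x)-\pi_o(v_Bf_x)\,\pi_o(\bar f)}{\pi_o(f_x)}
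=\frac{\iint K_x\,d\pi_o\,d\pi_o}{2\pi_o(f_x)}\ge c .
$$
The last step uses $\pi_o\ge\underline g\mu$ in the inner integral, and $f_x\le1$. All other summands in the buyers' objective are nonnegative. Integrating with respect to $\rho$ proves the claim. ∎

### A.6 Proof of Theorem 1

**Step 1.** *Parts 1 and 2 hold.*

If $\bar V=V^*$, then $\Pi=V^*$ because $\bar V\le\Pi\le V^*$.

Conversely, suppose $\Pi=V^*$. Take a sequence of profiles in which buyers best reply and $V_S\to V^*$. Then $V\to V^*$ and $V_B\to0$. Let $Z=\iint e^{-\lambda t}\max_{x\ne\bar x}\gamma_x\,dt\,dy$. By Lemma 4, for every $T$,
$$
Z\le e^TV_B/c+(\bar y-\underline y)\,e^{-\lambda T}/\lambda .
$$
Hence $Z\to0$.

Setting $\gamma_x=0$ for all $x\ne\bar x$ lowers $A_t$ by at most $\int_0^t\max_{x\ne\bar x}\gamma_x$. It therefore changes $N$ by at most $\int_0^\infty e^{-\lambda t}\max_{x\ne\bar x}\gamma_x\,dt$. The resulting plan is no better than waiting. Thus $V\le\bar V+Z\max|v|\max g$, and in the limit $V^*\le\bar V$.

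This proves part 1. Part 2 follows from part 1 and Lemma 1.

**Step 2.** *Part 3 reduces to a penalized problem.*

For plans of the envelope family, define
$$
\hat U_c(\hat\gamma,y)=\hat U(\hat\gamma,y)-c\int_0^\infty e^{-(1+\lambda)t}\hat\gamma_1(t)\,dt .
$$
In (A.7), $\hat\gamma_1\le\max_{x\ne\bar x}\gamma_x$, and $\hat\gamma_1=0$ only if all these $\gamma_x$ vanish. By Lemma 4, whenever buyers best reply,
$$
V_S=V-V_B\le\int_Y\hat U_c(\hat\gamma(\cdot,y),y)\,dy .
$$
So it suffices to find $\varepsilon>0$ such that waiting is the unique maximizer of $\hat U_c(\cdot,y)$ for all $y$ and all $\lambda<\lambda_-+\varepsilon$.

Integration by parts shows that the penalty is continuous in the topology of Lemma 2. Hence maximizers exist.

If $\lambda\le\lambda_-$, waiting maximizes $\hat U$ and incurs no penalty. Every maximizer then has $\hat\gamma_1=0$, and so it is the waiting plan. This completes the proof if $\lambda_-=\infty$.

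**Step 3.** *If $\lambda_-<\infty$, waiting remains the unique maximizer slightly above $\lambda_-$.*

Suppose not. Then there are rates $\lambda_j\downarrow\lambda_-$, types $y_j$, and maximizers $\hat\gamma^j$ with $\hat\gamma_1^j\ne0$. Along a subsequence, $y_j\to y$ and the plans converge. By joint continuity, the limit is a maximizer at $(\lambda_-,y)$. So it is the waiting plan.

Put $T=\bar s(y)$. In the limit, $\phi_1\le0$ everywhere by (A.6), and $w_1(T)<0$. By dominated convergence, $\phi_1^j\to\phi_1$ uniformly on $[0,T]$, and $w_1^j(T)\to w_1(T)$. Fix $j$ so large that $w_1^j(T)<0$ and
$$
\phi_1^j(t)<c\,e^{-(1+\lambda_j)t}\qquad\text{for all }t\le T. \tag{A.8}
$$

The variation in the proof of Lemma 2 gives the first-order conditions of the penalized problem. For almost every $t$, if $\hat\gamma_1^j(t)>0$, then $\phi_1^j(t)\ge ce^{-(1+\lambda_j)t}$. In that case $\phi_2^j(t)>0$ by (A.1), so $\hat\gamma_2^j(t)=1$. Hence (A.3) applies to $\hat\gamma^j$. It shows that $w_1^j$, and therefore $\phi_1^j$, is negative on $[T,\infty)$.

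The inequality in (A.8) thus holds at all dates. So $\hat\gamma_1^j=0$, a contradiction. ∎

### A.7 Proof of Theorem 2

**Step 1.** *Concealing the odds does not raise the profit.*

Fix a profile in which buyers best reply. Let $z(t,y)=\pi_{t,y}^H/\pi_{t,y}^L$ be the seller's odds, and let $z_o=\pi_o^H/\pi_o^L$ be the odds conveyed by the offer. Under the measure $\beta\,\pi_{t,y}^L\,dt\,dy$, the variable $z_o$ is the conditional expectation of $z(t,y)$ given the offer.

At almost every offer, signal $k$ accepts if $p<p_k(z_o)$ and declines if $p>p_k(z_o)$. So $\gamma_k$ is nondecreasing in $k$. Put $\eta_k=\gamma_k-\gamma_{k-1}$ for $k=1,\dots,n+1$, where $\gamma_0=0$ and $\gamma_{n+1}=1$. These weights are nonnegative and sum to one, and $q_t=\sum_k\eta_kF_k$. If $\eta_k>0$ and $k\le n$, then $p\le p_k(z_o)$. Therefore
$$
V_S\le\iint\pi_{t,y}^L\sum_{k\le n}\eta_k\,r_k(z_o)\,dt\,dy\le\iint\pi_{t,y}^L\sum_{k\le n}\eta_k\,r_k(z(t,y))\,dt\,dy. \tag{A.9}
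$$
The second inequality is Jensen's, since each $r_k$ is convex and the weights depend only on the offer.

**Step 2.** *The function $J$ bounds the profit.*

For $k=1,\dots,n+1$, define the slack
$$
S_k(z)=(\lambda+F_k^L)J(z)+\Delta_kzJ'(z)-r_k(z).
$$
The derivative term is absent for $k=1$ and $k=n+1$. We claim that $S_k\ge0$ wherever it is defined.

For $k\le n$, we have $F_k^H/F_k^L\le\bar f^H/\bar f^L$. So $r_k(z)<0$ if $z<\underline z$, and $r_1(\underline z)<0$. This proves the claim below $\underline z$, and it shows that $J(\underline z)=0$.

For $z\ge\underline z$, the inequality $J(z)\ge J_z(z)$ proves the claim for $k=1$ and $k=n+1$. For the other $k$, take $a$ with $J(z)=J_a(z)$. Since $J\ge J_a$ to the right of $z$, we have $J'(z)\ge J_a'(z)$. The claim now follows from (6).

By Gronwall's inequality, $J_a(z)$ is locally Lipschitz in $(a,z)$. So $J$ is locally Lipschitz.

Fix $y$ and any measurable weights $\eta_k(t)$. Then
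$$
\dot z=-z\sum_k\eta_k\Delta_k,\qquad \dot\pi^L=-\pi^L\sum_k\eta_k(\lambda+F_k^L).
$$
At almost every date with $\dot z\ne0$, the function $J$ is differentiable at $z(t)$. Indeed, an absolutely continuous path has zero derivative almost everywhere on the preimage of a null set. At dates with $\dot z=0$, the derivative of $J(z(t))$ is zero, and only $k=1$ and $k=n+1$ have weight. Integrating the derivative of $\pi^LJ(z)$, which tends to zero as $t\to\infty$, gives
$$
\int_0^\infty\pi^L\sum_k\eta_kr_k(z)\,dt=\mu_y^LJ(\zeta(y))-\int_0^\infty\pi^L\sum_k\eta_kS_k(z)\,dt\le\mu_y^LJ(\zeta(y)). \tag{A.10}
$$
Together with (A.9), this bounds $\Pi$ by the expression in part 1.

**Step 3.** *The bound is attained.*

For each type with $\zeta(y)>\underline z$, choose the largest maximizer $a$. At each $z$, choose the largest maximizer $k(z)$ in (6). These choices are Borel measurable. Define the path of the odds by
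$$
t=\int_{z(t)}^{\zeta(y)}\frac{d\xi}{\xi\,\Delta_{k(\xi)}}
$$
until it reaches $a$, which takes finite time.

By (6), the derivative of $\pi^LJ_a(z)$ along this path is minus the flow profit. The terminal action yields $\pi^LJ_a(a)$. So type $y$ contributes $\mu_y^LJ_a(\zeta(y))=\mu_y^LJ(\zeta(y))$ to the profit. The message reveals $z$, so it is a best reply for exactly the signals $k,\dots,n$ to accept $p_k(z)$. This proves part 1.

**Step 4.** *Part 2 holds.*

The value of waiting is $\bar J(z)=v^L(1-\bar N^L(z))+zv^H(1-\bar N^H(z))$ for $z\ge\underline z$, and $\bar J(z)=0$ otherwise. It is positive above $\underline z$. Since the exit date is optimal, $\bar J'(z)=v^H(1-\bar N^H(z))$ for $z\ge\underline z$.

Let $\bar S_k$ be the slack computed with $\bar J$ in place of $J$. For $z\ge\underline z$ and $k\le n$,
$$
\bar S_k=(\lambda+F_k^L)\,v^L(1-\bar N^L)+z\,(\lambda+F_k^H)\,v^H(1-\bar N^H)-r_k .
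$$
By (2) and the definition of $\underline z$, we have $\bar S_n=0$. Subtracting $\bar S_n$ shows that $\bar S_k$ equals the right side of (7) minus its left side.

If (7) holds, all slacks $\bar S_k$ are nonnegative on $(0,\zeta(\bar y)]$. Then (A.10) holds with $\bar J$, and $\Pi=\bar V$.

For the converse, note that $S_n\ge0=\bar S_n$. Hence $z^{(\lambda+\bar f^L)/\Delta_n}(J-\bar J)$ is nondecreasing on $[\underline z,\infty)$, and it starts at zero. In particular, $J\ge\bar J$. If $\Pi=\bar V$, continuity gives $J=\bar J$ at $\zeta(\bar y)$, and therefore on all of $[\underline z,\zeta(\bar y)]$. Then $\bar S_k=S_k\ge0$ inside this interval, and (7) follows by continuity.

Finally, the left side of (7) equals $\int_0^\infty\lambda e^{-\lambda t}W(\min\{t,s\})\,dt$, where $s=\ln(z/\underline z)/\Delta_n$ and
$$
W(t)=(F_k^L-\bar f^L)\,v^Le^{-\bar f^Lt}+z\,(F_k^H-\bar f^H)\,v^He^{-\bar f^Ht}.
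$$
The function $e^{\bar f^Lt}W(t)$ is decreasing, and $W(s)<0$. So $W$ decreases while it is positive and never becomes positive again. Thus $W(\min\{t,s\})-I_k(z)$ is positive before some finite date and negative after it. As in Step 1 of Appendix A.3, (7) at one rate implies (7) at all smaller rates. ∎

## Appendix B. Proofs: equilibria

### B.1 Proof of Theorem 3

Towards a contradiction, fix an equilibrium with $V_S=\Pi$.

**Step 1.** *Each acceptance set has a single price.*

Fix a nonempty set of signals. Consider the offers that these signals accept with probability one and that all other signals decline. Almost every such offer that the seller makes must carry the supremum of their feasible prices. Otherwise the seller could switch to a higher price on a set of positive measure, without changing any plan.

Each of the two cases below produces a positive measure of types that gain from every sufficiently short extension of an offer. Some common length of extension then works for a positive measure of types, which contradicts equilibrium.

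**Step 2.** *The case $\lambda<\lambda_-+\varepsilon$.*

This step follows Preusser (2025). By Theorem 1, almost all types wait and $V_B=0$. By Step 1, they post a single price $P$.

Let $b(t,y)=\pi_{t,y}(v_B\bar f)/\pi_{t,y}(\bar f)$. It decreases strictly in $t$ on $[0,\bar s(y)]$, because $v_B$ and $\bar f$ are strictly increasing. Since $V_B=0$, the price $P$ is a weighted average of $b(t,y)$ over $t<\bar s(y)$. Hence a positive measure of types have $\bar s(y)>0$ and $P>b(\bar s(y),y)$.

At its exit date, such a type has the flow profit
$$
\pi_{\bar s(y),y}\big((P-v_S)\bar f\big)>\pi_{\bar s(y),y}(v\bar f)=0 .
$$
It therefore gains by staying slightly longer.

**Step 3.** *With two states, only the cutoffs $n$ and $1$ are used.*

Statements in this step hold up to null sets. Since $V_S=\Pi$, the inequalities in (A.9) and (A.10) are equalities.

By the first equality in (A.9), $p=p_k(z_o)$ whenever $\eta_k>0$ and $k\le n$. So at most one $k\le n$ has positive weight. If this $k$ is below $n$, then signal $n$ strictly prefers to buy, and $\eta_k=1$.

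For $k<n$, the function $r_k$ is strictly convex. The second equality in (A.9) thus gives $z(t,y)=z_o$ whenever cutoff $k$ is used. By Step 1 and strict monotonicity of $p_k$, each cutoff $k<n$ is used at only one value of the odds. But $\dot z=0$ almost everywhere on a level set of $z(\cdot,y)$, whereas $\dot z<0$ under the cutoffs $2,\dots,n$. So the cutoffs $2,\dots,n-1$ are not used. Let $z^*$ be the odds at which cutoff $1$ is used, if it is used at all.

Equality in (A.10) requires $S_k=0$ whenever $\eta_k>0$. Above $\underline z$, we have $S_{n+1}=\lambda J\ge\lambda\bar J>0$, so $\eta_{n+1}=0$. Below $\underline z$, we have $S_k=-r_k>0$ for all $k\le n$, so there is no trade. There is also none at $\underline z$, where $S_1>0$ and $\dot z=0$.

A type that starts above $\underline z$ therefore uses cutoff $n$ until its odds reach $\underline z$. The only possible exception is one pause at $z^*$, finite or infinite, during which it uses cutoff $1$.

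**Step 4.** *With two states, some types postpone their last switch.*

By Step 3, the odds of a type that starts above $\underline z$ are constant from some first finite date $T(y)$ onwards. Their final value $a(y)$ is $\underline z$ or $z^*$. From $T(y)$ on, the type is out of the market or sells to every signal at $p_1(z^*)$. If $T(y)>0$, it uses cutoff $n$ on an interval ending at $T(y)$. The types with $T(y)>0$ have positive measure, since $\zeta$ is continuous and strictly increasing and $\zeta(\bar y)>\underline z$.

By Step 1, the offers with cutoff $n$ carry a single price $P$. They leave no rent, so $P$ is a weighted average of $p_n(z(t,y))$ over these offers. Since $z(t,y)>a(y)$ at almost all of them, a positive measure of types have $T(y)>0$ and $P>p_n(a(y))$.

Fix such a type for which (A.10) is an equality, and write $T=T(y)$. For $T'$ near $T$, consider the plan that switches from cutoff $n$ to the terminal action at $T'$ instead of $T$. Let $D(T')$ be the left side of (A.10) for this plan. The function $D$ is differentiable and is maximized at $T$. Hence $D'(T)=0$.

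Now let the type carry out this plan, with $T'>T$, against the buyers' equilibrium strategy. It can charge $P$ on $[T,T']$. If it then sells to every signal, it can charge $p_1(z^*)\ge p_1(z(T'))$. Its gain is therefore at least
$$
D(T')-D(T)+\int_T^{T'}\pi_{t,y}(\bar f)\,\big(P-p_n(z(t))\big)\,dt,
$$
where $\pi_{t,y}$ and $z(t)$ are computed along the new plan. The right derivative of this expression at $T$ is $\pi_{T,y}(\bar f)\,(P-p_n(a(y)))>0$. So a short extension is profitable. ∎

## Appendix C. Additional results

### C.1 Signals that are not ordered

Without a second most favorable signal, no single threshold need describe when waiting is efficient.

**Proposition 2.** *There is an environment with three states and three signals, satisfying Assumptions 1–3, in which $\bar V=\Pi=V^*$ for all sufficiently small and all sufficiently large $\lambda$, but $\Pi<V^*$ at $\lambda=1/10$.*

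*Proof.* Let $\mu$ be uniform on $\{1,2,3\}$, and let $v_B(\omega)=\omega$. Let $v$ and $h$ be the piecewise linear functions whose values at these states are $(-1,-4,4)$ and $(0.9,\,0.01,\,0.1)$, respectively. For $\epsilon>0$, let $g(y|\omega)$ be proportional to $e^{\epsilon y\omega}$ on $Y=[0,1]$. Let $X=\{1,2,\bar x\}$, with
$$
\bar f=\frac{\epsilon e^{100\omega}}{1+\epsilon e^{100\omega}},\qquad f_1=(1-\bar f)\,h,\qquad f_2=(1-\bar f)(1-h).
$$
Assumption 1 holds with $\omega_0=5/2$. Assumption 2 holds because the logarithmic derivatives of $h$ and $1-h$ are at most $89$ in absolute value. Assumption 3 holds for small $\epsilon$ because $4e^{300}>4e^{200}+e^{100}$.

As $\epsilon\to0$, uniformly in $y$,
$$
3\mu_y(vf_1)\to-0.54,\qquad 3\mu_y(vf_2)\to-0.46 .
$$
At $\lambda=1/10$, the surplus $\bar V$ tends to zero, since $\bar f\to0$ uniformly. The surplus from accepting only signal $1$ forever tends to $\frac13\big(-\frac9{10}-\frac4{11}+2\big)>0$.

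Fix $\epsilon$ so small that Assumption 3 holds, that $\mu_y(vf_x)<0$ for $x=1,2$ and all $y$, and that $\bar V<V^*$ at $\lambda=1/10$. By Theorem 1, it only remains to show that waiting is efficient for large $\lambda$.

Write $w_x=w_x^+-w_x^-$, using the positive and negative parts of $v$ in (3). There is $\theta<1$ such that $w_x^+(0)\le\theta w_x^-(0)$ for $x=1,2$ and all $y$. Let $\lambda/(1+\lambda)>\theta$, and take a maximizer of $U(\cdot,y)$. Since $0\le q_t\le1$,
$$
e^{\lambda t}\phi_x(t)\le w_x^+(t)-\frac{\lambda}{1+\lambda}\,w_x^-(t).
$$
Let $T=\sup\{t:\int_0^t(\gamma_1+\gamma_2)=0\}$, and suppose $T<\infty$. Then $A_T$ is a nonnegative multiple of the increasing function $\bar f$. So $w_x^+(T)\le\theta w_x^-(T)$ for $x=1,2$. Hence $\phi_1$ and $\phi_2$ are negative near $T$. By Lemma 2, $\gamma_1=\gamma_2=0$ near $T$, which contradicts the definition of $T$.

The maximizer therefore accepts only $\bar x$, and so it is the waiting plan. ∎

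## References

Akkar, D. C. (2025). "The (Mis)use of Information in Decentralised Markets." arXiv:2506.06848.

Bose, S., G. Orosel, M. Ottaviani, and L. Vesterlund (2006). "Dynamic Monopoly Pricing and Herding." *RAND Journal of Economics* 37, 910–928.

Bose, S., G. Orosel, M. Ottaviani, and L. Vesterlund (2008). "Monopoly Pricing in the Binary Herding Model." *Economic Theory* 37, 203–241.

Feddersen, T. and W. Pesendorfer (1998). "Convicting the Innocent: The Inferiority of Unanimous Jury Verdicts under Strategic Voting." *American Political Science Review* 92, 23–35.

Karlin, S. and H. Rubin (1956). "The Theory of Decision Procedures for Distributions with Monotone Likelihood Ratio." *Annals of Mathematical Statistics* 27, 272–299.

Lauermann, S. and A. Wolinsky (2016). "Search with Adverse Selection." *Econometrica* 84, 243–315.

Lehmann, E. L. (1988). "Comparing Location Experiments." *Annals of Statistics* 16, 521–533.

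McLennan, A. (1998). "Consequences of the Condorcet Jury Theorem for Beneficial Information Aggregation by Rational Agents." *American Political Science Review* 92, 413–418.

Milgrom, P. R. and R. J. Weber (1982). "A Theory of Auctions and Competitive Bidding." *Econometrica* 50, 1089–1122.

Ottaviani, M. and A. Prat (2001). "The Value of Public Information in Monopoly." *Econometrica* 69, 1673–1683.

Pratt, J. W. (1964). "Risk Aversion in the Small and in the Large." *Econometrica* 32, 122–136.

Preusser, J. (2025). "Waiting for Trade in Markets with Aggregate Uncertainty." arXiv:2508.06132.

Rayo, L. and I. Segal (2010). "Optimal Information Disclosure." *Journal of Political Economy* 118, 949–987.
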